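# Gaussianity Breaking in Deep ReLU Networks: Redundant Neurons and a Universal Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments indicate that when a ReLU network recovers the rule behind its data, its test errors stop being Gaussian. Their kurtosis $\kappa$ explodes, and the curves for different dataset sizes collapse when plotted against the generalization error $\epsilon_g$. We prove that this happens under gradient descent, identify its cause, and compute its exponents.

We first establish a dichotomy, valid at any depth and for almost every initialization. A regular, stable exact solution is reached either exponentially fast, with bounded kurtosis, or no faster than $t^{-3}$. The second case occurs exactly when the solution is redundant, and one duplicated neuron is enough for this.

We then analyse the slow case, with all layers trained. Our analysis covers the generic redundant solutions of one-hidden-layer networks, and deep students made of copies of the teacher's neurons. After $t$ steps on $P$ examples, for $t$ up to order $P^2$, we find $\epsilon_g\asymp\min(t,P)^{-3}$ and $\kappa\asymp\epsilon_g^{-1/3}$. The exponents do not depend on depth, width, dimension or input density. For a linear teacher, where the phenomenon was discovered, we prove this law starting from small random weights.

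## 1 Introduction

### 1.1 Motivation

Much of the statistical mechanics of deep neural networks rests on Gaussian statistics. They are exact at infinite width [Nea96, JGH18], and they are the working approximation in the proportional regime [PAP+23]. It is therefore important to know when they fail and what replaces them.

The last research chapter of Ariosto's thesis [Ari25] reports a clear failure. A one-hidden-layer ReLU student $f_\theta$ is trained on $P$ examples of a linear teacher $f_*$. The observables are

$$\Delta=f_\theta-f_*,\qquad \epsilon_g=\langle\Delta^2\rangle,\qquad \kappa=\frac{\langle\Delta^4\rangle}{\langle\Delta^2\rangle^2}-3, \tag{1}$$

where the brackets average over a fresh input. While the network memorizes, $\kappa$ stays close to zero. When it recovers the teacher, $\kappa$ explodes, and runs with different $P$ appear to follow one curve in the $(\epsilon_g,\kappa)$ plane.

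The thesis conjectures that a network must break Gaussianity in order to learn the rule. It also asks where the effect comes from and whether it persists in deeper architectures. We address these questions for gradient descent.

### 1.2 Organization and main results

Our central result is the scaling law

$$\langle|\Delta|^p\rangle\asymp\min(t,P)^{-(p+1)}\quad(p\ge1),\qquad\text{hence}\qquad \kappa\asymp\epsilon_g^{-1/3}. \tag{2}$$

It describes an error of size $1/\min(t,P)$, carried by a fraction $1/\min(t,P)$ of the inputs. Proofs follow each statement, in blocks marked *Details*.

**Section 2** reviews earlier work and shows the mechanism in a simple example.

**Section 3** proves the dichotomy between fast and slow convergence at any depth. For one hidden layer, under a mild condition, the kurtosis diverges if and only if the limit is redundant. It also shows that the kurtosis stays bounded for analytic activations.

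**Section 4** proves local convergence and the law (2) for $P=\infty$, for both shallow and deep networks.

**Section 5** treats finite datasets and obtains the collapse of the kurtosis curves.

**Section 6** proves the law for the linear teacher of [Ari25], starting from a random initialization.

## 2 By Feature Learning or by Redundancy?

A student that is wider than its teacher can represent it by splitting a teacher neuron into several copies [FA00, SGJ+21]. Trained students are often found in such configurations, including deep ones [Tia20, MSGB24]. These minima are degenerate [SYS21], and power-law relaxation towards them is known in soft committee machines [RWR22].

The closest rigorous results concern one hidden layer, Gaussian inputs and infinite data. Zhou, Ge and Jin [ZGJ21] proved local convergence at rate $O(1/t)$ for positive readouts. They separated the error into the contribution of an averaged neuron and a remainder supported near the teacher's kinks, and we borrow this idea. Xu and Du [XD23] discovered the exponent 3. They proved $\epsilon_g=\Theta(t^{-3})$ for a single teacher neuron and readouts fixed to one. Zhu, Liu and Cevher [ZLC25] extended the upper bound to a class of multi-neuron teachers. Our separation of fast and slow variables is a centre-manifold argument, close to the "ravine" of Davis, Drusvyatskiy and Jiang [DDJ24].

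These works study the mean squared error and not the distribution of the errors. To our knowledge, the kurtosis law, the dependence on $P$, and the rate $t^{-3}$ for deep networks or for trained readouts of both signs are new. The effect studied here is dynamical. It differs from the equilibrium condensation of a few hidden units described in [BCG+26].

**A simple example: two copies of one neuron.** Take standard Gaussian inputs and two unit vectors $w_1,w_2$ at a small angle $\vartheta$. Let the student be $\sigma(w_1\cdot x)+\sigma(w_2\cdot x)$ and the teacher be $\sigma((w_1+w_2)\cdot x)$, with $\sigma(h)=\max(h,0)$. The error vanishes unless the two preactivations have opposite signs. In that thin wedge it equals $\min(|w_1\cdot x|,|w_2\cdot x|)$. Polar coordinates give

$$\epsilon_g\simeq\frac{\vartheta^3}{6\pi},\qquad\langle\Delta^4\rangle\simeq\frac{\vartheta^5}{10\pi},\qquad\kappa\simeq\frac{18\pi}{5\vartheta}.$$

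A typical perturbation of the weights of size $\vartheta$ would hide this effect, because it produces $\epsilon_g\asymp\vartheta^2$. We must therefore show that training removes the ordinary part of the error and almost never removes the wedge.

## 3 Two ways of reaching the teacher

### 3.1 Setting

The student has $L$ hidden layers and input $x\in\mathbb R^D$:

$$h^{(1)}=W^{(1)}x+b^{(1)},\qquad h^{(\ell)}=W^{(\ell)}\sigma(h^{(\ell-1)})+b^{(\ell)},\qquad f_\theta=v\cdot\sigma(h^{(L)})+b. \tag{3}$$

The vector $\theta$ collects all weights and biases. For $L=1$ and $D\ge2$ we also allow networks without biases, in which case "affine" should be read as "linear". The teacher $f_*$ is any ReLU network.

The inputs have a continuous density $\rho(x)\le Ce^{-c|x|}$, and $\Omega=\{\rho>0\}$ is either $\mathbb R^D$ or a ball. We write $\omega(x)=1+|x|$, and $\|\cdot\|$ for the norm of a function in $L^2(\rho)$ or the operator norm of a matrix. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the architecture, $\rho$, the learning rate, the solution under study and the order $p$ of a moment. They never depend on $t$ or $P$.

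The *gate* of neuron $i$ is $\mathbf 1[h_i(x)>0]$. If the gates are frozen to arbitrary values in $\{0,1\}$, each preactivation becomes an affine function of $x$ with coefficients polynomial in $\theta$. We call these functions the *frozen forms*. As in backpropagation, $\nabla f_\theta(x)$ is the gradient in $\theta$ with the gates frozen at their current values. We set

$$g(\theta)=\langle\Delta\,\nabla f_\theta\rangle,\qquad H(\theta)=\langle\nabla f_\theta\,\nabla f_\theta^{\top}\rangle,\qquad \theta_{t+1}=\theta_t-\eta\,g(\theta_t). \tag{4}$$

**Definition 3.1.** A point $\theta$ is *regular* if no frozen form is identically zero. It is an *exact solution* if $\epsilon_g(\theta)=0$. A regular exact solution is *tight* if some smooth manifold of exact solutions passes through it with tangent space $\ker H(\theta)$. Otherwise it is *redundant*.

Regular points form an open set of full measure. The following estimates hold near them.

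**Lemma 3.2.** Let the *wedge* $\mathcal W=\mathcal W(\theta,\theta')$ be the set of inputs at which some gate differs between $\theta$ and $\theta'$, and let $d=|\theta-\theta'|$. Every regular point has a neighbourhood in which the following hold.

(a) $|\nabla f_\theta|\le C\omega$, $\;|f_\theta-f_{\theta'}|\le Cd\,\omega$, and $\langle\omega^p\mathbf 1_{\mathcal W}\rangle\le Cd$ for every $p\ge0$.

(b) Outside $\mathcal W$, $\;f_\theta-f_{\theta'}=(\theta-\theta')\cdot\nabla f_{\theta'}+O(d^2\omega)$ and $\nabla f_\theta-\nabla f_{\theta'}=O(d\,\omega)$.

(c) The maps $g=\frac12\nabla\epsilon_g$ and $H$ are Lipschitz. For every exact solution $\bar\theta$ in the neighbourhood,

$$g(\theta)-g(\theta')=H(\bar\theta)(\theta-\theta')+O\big((|\theta-\bar\theta|+|\theta'-\bar\theta|)\,d\big). \tag{5}$$

**Details: proof of Lemma 3.2.** Let $\chi(x)=a\cdot x+a_0$ with $|a|^2+a_0^2=1$. If the slab $\{|\chi|\le r\omega\}$ meets the ball $\{\omega\le R\}$, then $1\le|a|+|a_0|\le R(|a|+r)$. So either $r$ or $|a|$ is at least $1/(2R)$, and in both cases the intersection has volume at most $CR^{D+1}r$. Summing over dyadic $R$ against the decay of $\rho$ gives

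$$\big\langle\omega^p\,\mathbf 1[|\chi|\le r\omega]\big\rangle\le Cr. \tag{6}$$

For $x\in\mathcal W$, choose a differing gate in the lowest possible layer. The gates below it agree. Its preactivation is therefore given, at $\theta$ and $\theta'$, by frozen forms whose coefficients differ by $O(d)$. Since the gate differs, both values are $O(d\,\omega)$. By regularity, $\mathcal W$ is contained in finitely many slabs (6) with $r=Cd$.

The rest of (a) follows layer by layer, and (b) is Taylor's formula for a polynomial. Together they show that $\nabla\epsilon_g=2g$ and that $H$ is Lipschitz. Finally,

$$g(\theta)-g(\theta')=\langle(f_\theta-f_{\theta'})\nabla f_{\theta'}\rangle+\langle(f_\theta-f_*)(\nabla f_\theta-\nabla f_{\theta'})\rangle .$$

The first term is $H(\theta')(\theta-\theta')+O(d^2)$. The second is $O(d)$ in general, and $O(|\theta-\bar\theta|\,d)$ when $\bar\theta$ is exact. ∎

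By Rademacher's theorem, $g$ has a Jacobian $g'$ almost everywhere. At each such point, $\det(1-\eta g')$ vanishes for only finitely many $\eta$. By Fubini's theorem and the area formula, for almost every $\eta$ the preimage of a null set under a step of (4) is null (compare [CG25]). **We fix such a learning rate throughout.** In particular, all iterates are regular for almost every $\theta_0$.

**A simple example: one duplicate makes a solution redundant.** Suppose that in a regular exact solution two last-layer neurons have preactivations $c_1h$ and $c_2h$, where $c_1,c_2>0$ and $h$ takes both signs on $\Omega$. Put $A_i=v_ic_i$, and suppose that $A_1$, $A_2$ and $A_1+A_2$ are nonzero. Shift the two biases by $\lambda c_1A_2$ and $-\lambda c_2A_1$. This direction lies in $\ker H$, and it produces the error

$$A_1\sigma(h+\lambda A_2)+A_2\sigma(h-\lambda A_1)-(A_1+A_2)\sigma(h).$$

As a function of $h$, this is a tent with height and base of order $\lambda$, so $\epsilon_g\ge c\lambda^3$. At a tight solution, Lemma 3.2(a) gives $\epsilon_g=O(\lambda^4)$ along $\ker H$. The solution is therefore redundant. Without biases, the same argument works after multiplying the shifts by a linear form independent of $h$.

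### 3.2 The dichotomy

**Theorem 3.3.** For almost every $\theta_0$ the following holds. Suppose that $\theta_t$ converges to a regular exact solution $\theta^*$ with $\eta\|H(\theta^*)\|<2$.

1. If $\theta^*$ is tight, then $\epsilon_g$ decays exponentially and $\kappa$ stays bounded.
2. If $\theta^*$ is redundant, then $\epsilon_g(\theta_{t+1})/\epsilon_g(\theta_t)\to1$ and $\limsup_t t^3\epsilon_g(\theta_t)>0$.
3. Let $L=1$ and let $\theta^*$ be redundant. Suppose that each neuron of $\theta^*$ with zero readout has a kink $\{h_i=0\}$ that meets $\Omega$ and is shared with no other neuron. Then $\kappa\ge c/|\theta_t-\theta^*|$ for large $t$, so $\kappa\to\infty$.

Fast trajectories towards a redundant solution do exist, for instance when two copies are identical from the start. The main step is to show that they are exceptional. The strategy resembles that used for saddle points in [LSJR16], but here no direction is linearly unstable.

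**Lemma 3.4.** Let $\Sigma$ be a smooth manifold of exact solutions. The set of $\theta_0$ whose trajectory converges exponentially fast to a regular point of $\Sigma$ with $\ker H\not\subset T\Sigma$ and $\eta\|H\|<2$ is null.

**Details: proof of Lemma 3.4.** Let $Y$ be the set of such limit points at which $H$ has a given rank. Fix $\theta^\circ\in Y$, a unit vector $e\in\ker H(\theta^\circ)\setminus T_{\theta^\circ}\Sigma$, and a rational $q\in(0,1)$. Let $E$ be the Borel set of $\theta_0$ such that

$$\theta_\infty\in Y,\qquad|\theta_\infty-\theta^\circ|<r,\qquad|\theta_t-\theta_\infty|\le rq^t\ \text{ for all }t .$$

We claim that, for small $r$, each line parallel to $e$ meets $E$ at most once.

Suppose that two trajectories from $E$ have difference $d_t$, with $d_0=\lambda e$ and $0<\lambda\le4r$. Let $H$ be evaluated at the limit of the first trajectory. By (5),

$$d_{t+1}=(1-\eta H)d_t+O\big((rq^t+|d_t|)\,|d_t|\big).$$

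Let $n=O(\log(1/\lambda))$ be the first time at which $q^n\le\lambda$. Since $\|1-\eta H\|\le1$, induction gives $|d_t|\le2\lambda$ for $t\le n$, and

$$d_n=\lambda(1-\eta H)^ne+O\big(\lambda(r+n\lambda)\big).$$

The rank is constant on $Y$, so the kernel varies continuously there. Thus $(1-\eta H)^ne=e+o(1)$ as $r\to0$, uniformly in $n$. Moreover $|d_\infty-d_n|\le2r\lambda$. Hence $d_\infty=\lambda(e+o(1))$. But $d_\infty$ is a chord of $\Sigma$ near $\theta^\circ$, so its direction is nearly tangent. This contradiction proves the claim, and $E$ is null by Fubini's theorem.

For each rank and each $q$, countably many of these balls cover $Y$. Every trajectory in the statement eventually enters one of the corresponding sets $E$, and preimages of null sets are null. ∎

**Details: proof of Theorem 3.3.** Write $\delta_t=|\theta_t-\theta^*|$, $\epsilon_t=\epsilon_g(\theta_t)$, $g_t=g(\theta_t)$ and $H=H(\theta^*)$. Integrating (5) along one step gives, for large $t$,

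$$\epsilon_t-\epsilon_{t+1}=\eta\,g_t\cdot(2-\eta H)g_t+O(\delta_t|g_t|^2)\asymp|g_t|^2. \tag{7}$$

*Part 1.* Let $r$ be the distance to the manifold of Definition 3.1. Near $\theta^*$, the matrix $H(\bar\theta)$ is uniformly positive on the normal spaces of this manifold. So (5) gives $|g|\asymp r$ and $\epsilon_g\asymp r^2$, and (7) gives exponential decay. Lemma 3.2(a) gives $\langle\Delta^4\rangle\le Cr^4\le C\epsilon_g^2$.

*Part 2.* By Lemma 3.2(a,b), $\|\nabla f_{\theta_t}-\nabla f_{\theta^*}\|\le C\sqrt{\delta_t}$. Therefore

$$g_t=\langle\Delta\,\nabla f_{\theta^*}\rangle+O\big(\sqrt{\delta_t\epsilon_t}\big). \tag{8}$$

The first term is orthogonal to $\ker H$. On the orthogonal complement of $\ker H$, the matrix $1-\eta H$ has norm $q<1$. Also $g_{t+1}=(1-\eta H)g_t+O(\delta_t|g_t|)$ by (5). Using (7) and $|g_t|\le C\sqrt{\epsilon_t}$, the ratio $R_t=|g_t|/\sqrt{\epsilon_t}$ satisfies

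$$R_{t+1}\le\big(qR_t+C\sqrt{\delta_t}\big)(1-CR_t^2)^{-1/2}$$

whenever $R_t$ is small. So there are $R_*>0$ and $q'<1$ for which one of two things happens.

- The error reaches zero, or $R_t>R_*$ at all late times. By (7), both $\epsilon_t$ and $\delta_t$ then decay exponentially.
- From some time on, $R_t\le R_*$ and $R_{t+1}\le q'R_t+C\sqrt{\delta_t}$. Then $R_t\to0$.

The exact solutions form a semialgebraic set, which is a finite union of smooth manifolds $\Sigma$ [BCR98]. By (5), $T\Sigma\subset\ker H$ at regular points, and the inclusion is strict at redundant ones. Lemma 3.4 thus excludes the first alternative for almost every $\theta_0$. Hence $R_t\to0$, and (7) gives $\epsilon_{t+1}/\epsilon_t\to1$.

Suppose now that $\epsilon_t=o(t^{-3})$. Applying Cauchy–Schwarz and (7) on dyadic time intervals,

$$\delta_t\le\eta\sum_{s\ge t}|g_s|\le C\sum_{k\ge0}\sqrt{2^kt\,\epsilon_{2^kt}}=o(1/t).$$

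The recursion then gives $R_t^2=o(1/t)$, and (7) gives $\epsilon_t\ge t^{-o(1)}$. This is a contradiction.

*Part 3.* Let $s_i(x)$ be the gates of $\theta^*$, and let $\mathcal W=\mathcal W(\theta_t,\theta^*)$. Outside $\mathcal W$, the error equals

$$G=b-b^*+\sum_is_i\,(v_ih_i-v_i^*h_i^*),$$

where the stars refer to $\theta^*$. This function lies in a fixed finite-dimensional space. Hence $|G|\le C\omega\|G\|$ almost everywhere on $\Omega$, and $\|G\mathbf 1_{\mathcal W}\|\le C\sqrt{\delta_t}\,\|G\|$.

Let $\mathcal T$ be the span of the components of $\nabla f_{\theta^*}$. It contains the constant term of $G$ and every term with $v_i^*\ne0$. If $v_i^*=0$, it contains $s_ih_i^*$. In that case the affine expression of $G$ changes by $v_ih_i$ across the kink of $i$, so $|v_i|\le C\|G\|$. It follows that $G$ is within $C\delta_t\|G\|$ of $\mathcal T$.

By (8) and $R_t\to0$, the projection of $\Delta$ on $\mathcal T$ is $o(\sqrt{\epsilon_t})$. Therefore

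$$\|\Delta\mathbf 1_{\mathcal W^c}\|^2=\langle\Delta G\rangle-\langle\Delta G\mathbf 1_{\mathcal W}\rangle=o(\sqrt{\epsilon_t})\,\|G\|.$$

Since $\|G\|\le2\|\Delta\mathbf 1_{\mathcal W^c}\|$ for large $t$, we get $\|\Delta\mathbf 1_{\mathcal W^c}\|^2=o(\epsilon_t)$. Cauchy–Schwarz now gives

$$(1-o(1))\,\epsilon_t=\langle\Delta^2\mathbf 1_{\mathcal W}\rangle\le\big(C\delta_t\langle\Delta^4\rangle\big)^{1/2}.\qquad∎$$

### 3.3 Smooth activations

Part 1 shows that a network can recover the teacher without a diverging kurtosis. The next statement shows that redundancy alone does not produce the divergence either.

**Proposition 3.5.** Replace the student's activation by a real-analytic function, and let $\Omega$ be a ball. Then $\kappa$ is bounded on every bounded set of weights.

**Details: proof of Proposition 3.5.** Fix $\theta^\circ$. For bounded $\psi$ with $\langle|\psi|\rangle\le1$, the functions $F_\psi(\theta)=\langle\psi\Delta\rangle$ are holomorphic and uniformly bounded on one complex neighbourhood of $\theta^\circ$. The ideal generated by their germs is generated by finitely many of them, say $F_{\psi_j}$.

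By Cartan's theorem [GR65, Section II.D], on a smaller polydisc each $F_\psi$ is a combination of the $F_{\psi_j}$ with coefficients bounded by $C\sup|F_\psi|$. Thus, near $\theta^\circ$,

$$\sup_\Omega|\Delta|=\sup_\psi|F_\psi|\le C\max_j|F_{\psi_j}|\le C\sqrt{\epsilon_g}.$$

Compactness concludes the proof. ∎

## 4 The scaling law

We now specify the solutions at which we compute the exponents.

### 4.1 One hidden layer

Consider an exact solution in which every kink $\{h_i=0\}$ is a hyperplane meeting $\Omega$. Group the neurons by their hyperplane $\Gamma$. For each $\Gamma$, fix an affine form $\chi_\Gamma$ with unit coefficient vector that vanishes on it. In that group, $h_i=\pm c_i\chi_\Gamma$ with $c_i>0$. We call the sign the *orientation* of the neuron, and $A_i=v_ic_i$ its *charge*.

**Definition 4.1.** Such a solution is *generic* if no proper nonempty subset of a group has total charge zero.

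This allows readouts of both signs and isolated neurons with zero readout. It also allows whole groups that cancel along a hyperplane absent from the teacher.

### 4.2 Deep networks

Let the teacher have depth $L$, widths $k_\ell$ and starred parameters, and let the student have widths $N_\ell\ge k_\ell$. Assign each student neuron $i$ to a teacher neuron $a(i)$ of the same layer, so that every teacher neuron has at least one copy. The *split solutions* are the solutions of

$$b_i=c_i\,b^*_{a(i)},\qquad\sum_{j:\,a(j)=a'}W_{ij}\,c_j=c_i\,W^*_{a(i)a'},\qquad c_i>0. \tag{9}$$

Here the input coordinates and the output count as neurons with one copy and $c=1$. Equation (9) gives $h_i=c_ih^*_{a(i)}$, so split solutions are exact.

Let $B_i(x)$ be the derivative of the output with respect to the activation of neuron $i$, and define $B_a^*(x)$ likewise for the teacher. A point $x\in\Omega$ is *visible* for $a$ if $h_a^*$ is the only teacher preactivation that vanishes at $x$, and $B_a^*(x)\ne0$.

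**Definition 4.2.** The teacher has *visible kinks* if it is regular and the following holds for every hidden neuron $a$. As $x$ ranges over the visible points of $a$, the vector $\phi(x)$ of inputs to $a$ affinely spans the hyperplane $\{\phi:W_a^*\cdot\phi+b_a^*=0\}$.

A split solution of such a teacher is *generic* if:

- it is regular;
- the rank of $H$ is maximal among the solutions of (9);
- $\sum_{i\in I}c_iB_i(x)\ne0$ for every $a$, every visible point $x$ of $a$, and every nonempty set $I$ of copies of $a$.

We show below that almost every split solution is generic. If $N_L>k_L$, every generic split solution is redundant, by the example of Section 3.1.

**A simple example: random deep teachers.** Let $\Omega=\mathbb R^D$, $k_1\le D$ and $k_\ell\le k_{\ell-1}/3$, and draw independent standard Gaussian teacher parameters. By Wendel's theorem [Wen62], $n$ Gaussian vectors fail to positively span $\mathbb R^m$ with probability $\Pr[\mathrm{Bin}(n-1,\frac12)<m]$. So, except with probability $C\sum_{\ell<L}e^{-ck_\ell}$ for absolute constants $C,c$, the columns of each $W^{*(\ell)}$ with $\ell\ge2$ positively span even after any one is removed.

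Working down from the last layer, we can then find an input at which $h_a^*=0$ and all other neurons are active. Near this input, $x\mapsto\phi(x)$ is affine and has full row rank. Regularity and $B_a^*\neq0$ hold almost surely. Such teachers therefore have visible kinks, at any depth.

### 4.3 Main result

**Theorem 4.3.** Let $\theta^*$ be a redundant solution that is generic in the sense of Definition 4.1 or 4.2, and let $\eta\|H(\theta^*)\|<2$. Then $\theta^*$ has a neighbourhood $U$ such that every trajectory that visits $U$ converges to an exact solution. For almost every $\theta_0$ whose trajectory visits $U$, and for all large $t$,

$$\langle|\Delta|^p\rangle\asymp t^{-(p+1)}\quad(p\ge1),\qquad\epsilon_g\asymp t^{-3},\qquad\kappa\asymp t\asymp\epsilon_g^{-1/3}. \tag{10}$$

Countably many such neighbourhoods cover all these solutions. Hence (10) holds for almost every $\theta_0$, however distant, whose trajectory converges to one of them. The proof rests on the following description of the loss landscape.

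**Proposition 4.4.** Through each generic solution $\theta^*$ passes a smooth manifold $\mathcal M$ of generic solutions, along which $\ker H$ has constant dimension and varies smoothly. Let $Z(\bar\theta)$ be the orthogonal complement of $T_{\bar\theta}\mathcal M$ in $\ker H(\bar\theta)$. Uniformly for $\bar\theta\in\mathcal M$ near $\theta^*$ and small $z\in Z(\bar\theta)$,

$$\epsilon_g(\bar\theta+z)\asymp z\cdot g(\bar\theta+z)\asymp|z|^3. \tag{11}$$

**Details: proof of Proposition 4.4.** A dot denotes the first variation along a direction $z$ in weight space.

*Step 1: the manifold, for one hidden layer.* Put $A_\Gamma=\sum_{i\in\Gamma}A_i$ and $A'_\Gamma=\sum_{i\in\Gamma}\pm A_i$, where the signs are the orientations. Call $\Gamma$ *neutral* if $A_\Gamma=0$ at $\theta^*$. Let $\mathcal N$ be the manifold of nearby weights with the same groups, in which only the neutral hyperplanes may move. On $\mathcal N$,

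$$2f_\theta=\sum_\Gamma A_\Gamma|\chi_\Gamma|+\Big(2b+\sum_\Gamma A'_\Gamma\chi_\Gamma\Big).$$

Let $\mathcal M\subset\mathcal N$ be the set on which each $A_\Gamma$ and the bracket keep their values at $\theta^*$. Once the $A_\Gamma$ are fixed, the term $A'_\Gamma\chi_\Gamma$ is:

- constant, if the group has only one orientation;
- a free multiple of $\chi_\Gamma$, if it has both orientations and is not neutral;
- a free affine form, if it has both orientations and is neutral, because then $A'_\Gamma\ne0$ by genericity.

The defining equations are thus linear in suitable local coordinates. So $\mathcal M$ is a manifold, and its tangent space is given by the linearized equations.

Comparing the two sides of each hyperplane, we find that $z\in\ker H$ exactly when $2b+\sum_iv_ih_i$ and each $\sum_{i\in\Gamma}\pm v_ih_i$ have zero variation. If $v_i\ne0$, the variation of $v_ih_i$ is an arbitrary affine form. If $v_i=0$, the neuron is alone in its group, and its equation reads $\dot v_i=0$. Hence $\ker H$ has constant dimension and varies smoothly. The same equations give $\ker H\cap T\mathcal N=T\mathcal M$.

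*Step 2: the manifold, for deep networks.* In the variables $c_i$ and $W_{ij}c_j/c_i$, the solutions of (9) form the product of an open orthant and an affine space. They are therefore a connected analytic manifold, whose tangent space is given by linearizing (9). The gates are constant along it, so $H$ is analytic there.

Each condition in Definition 4.2 requires finitely many analytic functions to be nonzero, and none of these functions vanishes identically. This is clear for the rank. For regularity, take $c_i=1$ and put all outgoing weights on one copy of each neuron. Every frozen form is then a frozen form of the teacher. For the last condition, take $c_i=1$ and share the outgoing weights equally among the $n_a$ copies of $a$. Then $B_i=B_a^*/n_a$.

Generic solutions thus form an open subset of full measure, which we take as $\mathcal M$.

*Step 3: the error near the kinks.* Consider the forms $\chi_\Gamma$ in the shallow case, and the normalized frozen forms of the teacher in the deep case. Let $\mathcal S_r$ be the union of their slabs $\{|\chi|\le r\omega\}$. The proof of Lemma 3.2 shows that

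$$\mathcal W(\theta,\bar\theta)\subset\mathcal S_{C|\theta-\bar\theta|}\qquad(\bar\theta\in\mathcal M). \tag{12}$$

Let $\Gamma$ range over the distinct hyperplanes defined by these forms, with unit normals $\nu$. For $z\in\ker H(\bar\theta)$ and $x\in\Gamma$, define the profile

$$\Psi(x,s)=\lim_{\lambda\downarrow0}\lambda^{-1}(f_{\bar\theta+\lambda z}-f_{\bar\theta})(x+\lambda s\nu).$$

Take any sequences $\bar\theta_n\to\bar\theta$ in $\mathcal M$, $z_n\to z$ with $z_n\in\ker H(\bar\theta_n)$, and $\lambda_n\downarrow0$. We claim that

$$\lambda_n^{-3}\,\epsilon_g(\bar\theta_n+\lambda_nz_n)\longrightarrow\mathcal C(\bar\theta,z):=\sum_\Gamma\int_\Gamma\rho(x)\int_{\mathbb R}\Psi(x,s)^2\,ds\,dx. \tag{13}$$

Outside the slabs (12), the error is $O(\lambda_n^2\omega)$ by Lemma 3.2(b), and it contributes $O(\lambda_n^4)$. Overlaps of distinct slabs, and slabs of constant forms, have $\omega^2\rho$-mass $o(\lambda_n)$. They contribute $o(\lambda_n^3)$.

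Cover each remaining slab by the points $x+\lambda_ns\nu$ with $x\in\Gamma$ and $|s|\le K\omega(x)$, for a large constant $K$. If the hyperplane moves with $n$, first carry it onto its limit by a rigid motion that tends to the identity.

At a point lying on only one hyperplane, the sign of each preactivation of $\bar\theta_n$ (positive, zero or negative) is eventually the same as for $\bar\theta$. Induction over the layers then shows that the difference quotients converge to $\Psi$. The integrand is bounded by $C\omega^2e^{-c|x|}$, so dominated convergence applies. The limit cannot depend on $K$, which allows us to extend the $s$-integral to $\mathbb R$. This proves (13).

Now let $\varphi_n(y)=\lambda_n^{-3}\epsilon_g(\bar\theta_n+y\lambda_nz_n)$ for $y\in[0,2]$. By (13), $\varphi_n(y)\to y^3\mathcal C$. By (5) and $H(\bar\theta_n)z_n=0$, the derivatives $\varphi_n'$ are uniformly Lipschitz. Hence $\varphi_n'(1)\to3\mathcal C$, that is,

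$$\lambda_n^{-2}\,z_n\cdot g(\bar\theta_n+\lambda_nz_n)\to\tfrac32\,\mathcal C(\bar\theta,z).$$

By compactness, (11) follows once we show that $\mathcal C(\bar\theta,z)=0$ forces $z\in T_{\bar\theta}\mathcal M$.

*Step 4: positivity, for one hidden layer.* Let $x\in\Gamma\cap\Omega$ lie on no other hyperplane. After rescaling $s$, the function $\Psi(x,\cdot)$ changes slope by $A_i$ at $s_i=\mp\dot h_i(x)/c_i$ for each $i\in\Gamma$, and by $-A_\Gamma$ at $0$.

Suppose that $\Psi(x,\cdot)\equiv0$ and that some $s_i\ne0$. The neurons located at $s_i$ have total charge zero, so by genericity they form the whole group. In all cases, then, the $s_i$ coincide, and they vanish unless $\Gamma$ is neutral.

If $\mathcal C=0$, this holds almost everywhere on $\Gamma\cap\Omega$. The forms $\pm\dot h_i/c_i$ therefore agree modulo $\chi_\Gamma$, and they are multiples of $\chi_\Gamma$ unless $\Gamma$ is neutral. This says that $z\in T\mathcal N$, and Step 1 gives $z\in T\mathcal M$.

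*Step 5: positivity, for deep networks.* At a visible point of $a$, all gates except those of the copies of $a$ are locally constant. After rescaling $s$,

$$\Psi(x,s)=\sum_{i:\,a(i)=a}c_iB_i\,\sigma\big(s+\dot h_i(x)/c_i\big)-B_a^*\,\sigma(s)+(\text{affine in }s).$$

If some $\dot h_i(x)\ne0$, this function has a kink away from $0$, because no partial sum of the $c_iB_i$ vanishes. So $\mathcal C=0$ implies $\dot h_i=0$ at almost every visible point of $a(i)$, and by continuity at all of them.

We now show, by induction over the layers, that $\dot h_i=\gamma_ih^*_{a(i)}$ for some constants $\gamma_i$. Set $\gamma=0$ on the inputs. The induction hypothesis gives

$$\dot h_i=\dot b_i+\sum_j\big(\dot W_{ij}c_j+W_{ij}\gamma_j\big)\,\phi_{a(j)}.$$

This is an affine function of $\phi$, and it vanishes on a set that spans the hyperplane of $a(i)$. Its coefficients are therefore $\gamma_i(W^*_{a(i)},b^*_{a(i)})$ for some $\gamma_i$. This completes the induction. It is also exactly the linearization of (9), with $\dot c_i=\gamma_i$.

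Finally, $\dot f$ is an affine function of the teacher's last-layer activations, and it vanishes because $z\in\ker H$. Each of these activations has a kink of its own, so all coefficients vanish. This is the linearization of (9) at the output. Hence $z\in T\mathcal M$. ∎

**Details: proof of Theorem 4.3.** Since $\theta^*$ is redundant, $Z\ne0$. Near $\theta^*$, write

$$\theta=\bar\theta+u+z,\qquad u\perp\ker H(\bar\theta),\qquad z\in Z(\bar\theta),$$

where $\bar\theta$ is the nearest point of $\mathcal M$. Put $r^2=|u|^2+|z|^2$. Both $u$ and $z$ are smooth functions of $\theta$. On $\mathcal M$, their differentials are the orthogonal projections $\Pi_u$ and $\Pi_z$ onto the corresponding subspaces. Denoting the next iterate by $+$, we have

$$g=H(\bar\theta)u+O(r^2),\qquad u^+=u-\eta\Pi_ug+O(r|g|),\qquad z^+=z-\eta\Pi_zg+O(r|g|).$$

In particular, for some $q<1$ and $C_1$,

$$|u^+|\le q|u|+C_1r^2,\qquad|z^+-z|\le C_1r^2. \tag{14}$$

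Fix $M\ge4C_1/(1-q)$, define the *slow region* $\mathcal R=\{|u|\le M|z|^2\}$, and restrict to small $r$.

*Outside the slow region.* Here $r^2\le2|u|/M$. So (14) gives $|u^+|\le\frac{1+q}2|u|$, and the step has length $O(|u|)$.

*Inside the slow region.* Here $r^2\le2|z|^2$, so $|u^+|\le\frac{1+q}2M|z|^2\le M|z^+|^2$. The region is therefore invariant. In it, $g=O(|z|^2)$ and

$$|z^+|^2=|z|^2-2\eta\,z\cdot g(\theta)+O(|z|^4). \tag{15}$$

By (5) and $H(\bar\theta)z=0$, we have $z\cdot g(\theta)=z\cdot g(\bar\theta+z)+O(|z|^4)$. Then (11) gives $|z|-|z^+|\asymp|z|^2$. In particular, the step has length $O(|z|-|z^+|)$.

The total length of the trajectory is thus at most a constant times its initial distance from $\mathcal M$. If $U$ is small, the trajectory stays where these estimates hold and converges to a point of $\mathcal M$.

A trajectory that never enters $\mathcal R\setminus\mathcal M$ converges exponentially fast. By Lemma 3.4, this happens only for a null set of $\theta_0$. For all other trajectories, $1/|z|$ eventually increases by an amount of order one at each step, so $|z_t|\asymp1/t$.

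It remains to show that, throughout the slow region,

$$\langle|\Delta|^p\rangle\asymp|z|^{p+1}\qquad(p\ge1). \tag{16}$$

By Lemma 3.2, $|\Delta|\le C\omega|z|^2$ almost everywhere outside the wedge, and $|\Delta|\le C\omega|z|$ inside it. This gives the upper bound. For $p=2$, the lower bound follows from (11), since $u$ changes $\|\Delta\|$ by only $O(|z|^2)$. The function $p\mapsto\log(\langle|\Delta|^p\rangle/|z|^{p+1})$ is convex. It is bounded above at each $p\ge1$ and bounded below at $p=2$, so it is bounded below at each $p\ge1$. ∎

## 5 Finite datasets and the collapse of the kurtosis curves

We now draw $P$ independent inputs, label them with the teacher, and replace $g$ in (4) by the empirical average $\hat g=\langle\Delta\nabla f_\theta\rangle_P$. The observables (1) are still evaluated on fresh inputs.

Call a generic solution *anchored* if its kinks do not move along $\mathcal M$. Generic split solutions are anchored, and so are the solutions of Section 6.

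**Theorem 5.1.** In Theorem 4.3, let $\theta^*$ be anchored. For almost every $\theta_0$ whose trajectory (4) visits $U$, and for every $\gamma>0$, there are $t_0,P_0,c>0$ with the following property. For each $P\ge P_0$, with probability at least $1-\gamma$, training from $\theta_0$ on $P$ examples satisfies

$$\langle|\Delta|^p\rangle\asymp\min(t,P)^{-(p+1)}\quad(p\ge1),\qquad\kappa\asymp\min(t,P)\asymp\epsilon_g^{-1/3}$$

for all $t_0\le t\le cP^2$. The constants may also depend on $\gamma$ and $\theta_0$.

The wedge closes until it is too thin to contain training examples. Up to constant factors, all large datasets therefore follow the same curve in the $(\epsilon_g,\kappa)$ plane, and $P$ determines where they stall.

**Details: proof of Theorem 5.1.** Semialgebraic families of functions have finite VC dimension. Consequently, if $\mathcal F$ is a subfamily of a fixed such family, and $|\varphi|\le F$ for all $\varphi\in\mathcal F$, then [vdVW96, Theorems 2.6.7 and 2.14.1]

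$$\mathbb E\sup_{\varphi\in\mathcal F}\big|\langle\varphi\rangle_P-\langle\varphi\rangle\big|\le C\|F\|/\sqrt P. \tag{17}$$

The slabs $\mathcal S_r$ are now fixed. By (12), we can choose $C_0$ so that the wedge lies in $\mathcal S_{C_0|z|}$ whenever $|u|\le|z|$. By (11), we can choose $c_0$ so that $z\cdot g(\bar\theta+z)\ge c_0|z|^3$.

For small $a$, then large $K$, then large $P$, the following three events hold together with probability at least $1-\gamma/2$.

1. No example lies in $\mathcal S_{a/P}$, and $\langle\omega^2\mathbf 1_{\mathcal S_r}\rangle_P\le Kr$ for all $r>0$.
2. On a fixed large ball of weights, $\hat g-g$ and $\hat H-H$ have norm at most $P^{-1/4}$. Here $\hat H$ is the empirical version of $H$.
3. Let $|u|\le|z|$ and $|z|\ge K/P$, and let $r$ be the power of two in $[|z|,2|z|)$. Then the empirical and true averages of $\mathbf 1_{\mathcal S_{C_0r}}\Delta\;z\cdot\nabla f_\theta$ differ by at most $c_0|z|^3/2$.

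Indeed, by (6) the first part of event 1 fails with probability at most $Ca$. For its second part, apply (17) and Markov's inequality at each dyadic $r\ge a/P$. The failure probabilities are at most $C/(K\sqrt{Pr})$, and they sum to at most $C/(K\sqrt a)$. Event 2 follows directly from (17). In event 3 we may take $F=Cr^2\omega^2\mathbf 1_{\mathcal S_{C_0r}}$, which has norm $O(r^{5/2})$. The failure probability at scale $r$ is at most $C/\sqrt{Pr}$, and the sum over scales is at most $C/\sqrt K$.

For $y\in\ker H(\bar\theta)$, the function $y\cdot\nabla f_{\bar\theta}$ is affine on each cell cut out by the fixed hyperplanes, and it vanishes almost everywhere on $\Omega$. It therefore vanishes at all the examples, so $\ker H\subset\ker\hat H$ on $\mathcal M$.

Lemma 3.2(a,b), (12) and event 1 give $\hat g=\hat H(\bar\theta)u+O(|u|^2+|z|^2)$. Together with event 2, this yields (14) with new constants. So, for a larger $M$ and small $|z|$, the slow region is again invariant. Equation (15) holds there with $\hat g$ in place of $g$, and (16) holds unchanged.

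Choose $t_0$ so large that the trajectory (4) is strictly inside this region, with $|z|$ small. Its iterates are regular, so $g$ is continuous at each of them. By event 2, the empirical trajectory is arbitrarily close to it at time $t_0$ when $P$ is large.

In the slow region and outside $\mathcal S_{C_0|z|}$, both $\Delta$ and $z\cdot\nabla f_\theta$ are $O(\omega|z|^2)$. Those inputs contribute $O(|z|^4)$ to both $z\cdot g$ and $z\cdot\hat g$. This leaves three regimes.

- If $|z|\ge K/P$, event 3 gives $z\cdot\hat g\asymp|z|^3$. So $1/|z|$ increases by an amount of order one.
- If $|z|\le a/(C_0P)$, the slabs contain no example, and $z\cdot\hat g=O(|z|^4)$. By (15), $1/|z|^2$ changes by $O(1)$.
- In between, (14) shows that $|z|$ changes by at most a factor of two in one step.

Thus $|z_t|\asymp1/t$ until a time of order $P$. Afterwards, $|z_t|\le2K/P$ and $|z_t|^{-2}\le C(P^2+t)$, so $|z_t|\asymp1/P$ for $t\le P^2$. In this last phase each step has length $O(P^{-2})$. For small $c$, the trajectory therefore stays in the neighbourhood until time $cP^2$. Equation (16) concludes the proof. ∎

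## 6 The linear teacher, from random initialization

We return to the model of [Ari25]. The student is $f_\theta(x)=\sum_{i=1}^Nv_i\sigma(w_i\cdot x)$, the inputs are standard Gaussian, and $f_*(x)=T\cdot x$ with $|T|=1$.

The *first family* of solutions in that work consists of those in which the $w_i$ are parallel or antiparallel to $T$. Alignment is measured by the Shannon entropy $S_J$ of the singular values, normalized to sum to one, of the matrix $J$ with rows $v_iw_i$.

**Theorem 6.1.** Let $N\ge3$, $D\ge2$ and $\eta\le1$. Start from $\theta_0=\alpha\xi$, with $\xi$ standard Gaussian. With probability at least $1-2^{1-N}-o(1)$ as $\alpha\to0$, the trajectory (4) converges to the first family, and the conclusions of Theorems 4.3 and 5.1 hold. In the same time ranges, $S_J\asymp(\log\kappa)/\kappa$.

The last relation quantifies the link between growing kurtosis and falling entropy observed in [Ari25]. The proof begins with the alignment of neurons at small initialization, a mechanism known from [MBG18] and studied for linear teachers in [BF24].

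**Details: proof of Theorem 6.1.** At regular points, the symmetry $x\mapsto-x$ gives $g(\theta)=-Q\theta+n(\theta)$, where

$$Q(v_i,w_i)=\tfrac12(w_i\cdot T,\;v_iT),\qquad n(\theta)=\langle f_\theta\nabla f_\theta\rangle .$$

The symmetric map $Q$ has eigenvalues $\frac12$, $0$ and $-\frac12$. The map $n$ is homogeneous of degree three and satisfies $|n|\le C|\theta|^3$. By Lemma 3.2 applied to the zero teacher, it is locally Lipschitz wherever all $w_i\ne0$.

The projection of $\xi$ on the top eigenspace has the form $(p_i,p_iT)_i$, where the $p_i$ are independent centred Gaussians. With probability $1-2^{1-N}$ they take both signs. Fix such a $\xi$, and put $\lambda_t=\alpha(1+\eta/2)^t$.

*An aligned trajectory.* Let $\tilde\theta_t$ start from $\alpha(p_i,p_iT)_i$. Direct computation shows that the relation $w_i=v_iT$ is preserved, and that

$$v_i\mapsto v_i\Big(1+\frac\eta2(1-m_\pm^2)\Big),\qquad m_\pm^2=\sum_{j:\,\pm v_j>0}v_j^2,$$

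where the sign is that of $v_i$. For $\eta\le1$, the map $m\mapsto m(1+\frac\eta2(1-m^2))$ is increasing on $[0,1]$. So $m_\pm$ increases to $1$, with $m_\pm\asymp\min(\lambda_t,1)$.

The limit $\theta^*$ does not depend on $\alpha$. It has a single group, with charges $\pm p_i^2/\sum_{\pm p_j>0}p_j^2$, and so it is almost surely generic. The condition $A'_\Gamma\chi_\Gamma=2T\cdot x$ fixes its hyperplane. Hence $\theta^*$ is anchored, and $\mathcal M$ lies in the first family.

At $\theta^*$, the quadratic form of $H$ is

$$\tfrac12\sum_\pm\Big|\sum_{\pm v_i>0}v_i(\dot v_iT+\dot w_i)\Big|^2 .$$

Thus $H$ has rank $2D$ and norm $1$. The manifold $\mathcal M$ has codimension $N(D-1)+2$, so $\dim Z=(N-2)(D-1)>0$. By (11), $\theta^*$ is redundant.

*Comparison.* Until $\lambda_t$ first exceeds $\sqrt\alpha$, the cubic bound on $n$ shows by induction that both trajectories equal $\lambda_t(p_i,p_iT)_i+O(\alpha+\lambda_t^3)$. At that time, $e_t=|\theta_t-\tilde\theta_t|/\lambda_t$ is $O(\sqrt\alpha)$.

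The points $\tilde\theta_t/\min(\lambda_t,1)$ remain in a compact set of regular points. By homogeneity,

$$e_{t+1}\le\big(1+C\min(\lambda_t,1)^2\big)\,e_t$$

as long as $|\theta_t-\tilde\theta_t|$ is small compared with $\min(\lambda_t,1)$.

Let $t_1$ be the first time at which $\lambda_t\ge1$. For any fixed $k$, the product of these factors up to time $t_1+k$ is bounded uniformly in $\alpha$. Hence $|\theta_{t_1+k}-\tilde\theta_{t_1+k}|\le C_k\sqrt\alpha$. Taking first $k$ large and then $\alpha$ small places $\theta_{t_1+k}$ in $U$. Theorems 4.3 and 5.1 now apply outside a null set, and Fatou's lemma gives the stated probability.

*Entropy.* In the slow region, $J=yT^{\top}+\dot J+O(|z|^2)$, where $y_i=\pm A_i$ and $\dot J$ is the variation along $z$. Up to $O(|z|^2)$, the second singular value is the norm of $\dot J$ projected orthogonally to $y$ on the left and to $T$ on the right.

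This projection vanishes only if all the hyperplanes tilt together. That would place $z$ in $T\mathcal N\cap Z=\{0\}$. So the second singular value is of order $|z|$, and $S_J\asymp|z|\log(1/|z|)$. By (16), $\kappa\asymp1/|z|$. ∎

## 7 Discussion and perspectives

The conjecture of [Ari25] holds in a corrected form. Recovering the teacher does not by itself make the kurtosis diverge, as tight solutions and smooth activations show. The divergence appears when several neurons share a kink. Gradient descent then removes the bulk of the error quickly, and what remains is confined to a wedge of thickness $1/\min(t,P)$. The exponents follow from this geometry, which is why they do not depend on the depth.

Our results have the following limitations.

1. **Convergence from a distance.** Training can fail to reach an exact solution [SMM+26]. We prove success from a random start only for the linear teacher with small initial weights. Elsewhere, our statements are local or conditional on the limit.
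2. **Solutions covered.** For one hidden layer, we do not know whether solutions with accidental cancellations attract a set of positive measure. For deep networks, the exponents are proved at generic split solutions. At other redundant solutions we have only Theorem 3.3.
3. **Optimizer and labels.** We study plain gradient descent on noiseless labels. The experiments of [Ari25] use Adam with weight decay.
4. **Size of the network and time horizon.** The architecture is fixed while $t$ and $P$ grow. We therefore do not locate the onset of the effect relative to the number of weights. Theorem 5.1 also stops at times of order $P^2$.

A natural next step is to follow the constants as the width and the dimension grow. This would connect the law (2) with the Gaussian regime of wide networks, and could explain the onset near the interpolation threshold reported in [Ari25].

## Bibliography

[Ari25] S. Ariosto. *Statistical Physics of Deep Neural Networks: Generalization Capability, Beyond the Infinite Width, and Feature Learning.* PhD thesis, arXiv:2501.19281, 2025.

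[BCG+26] P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli, P. Rotondo. Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks. arXiv:2612.35680, 2026.

[BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[BF24] E. Boursier, N. Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. arXiv:2410.02348, 2024.

[CG25] A. Crăciun, D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. NeurIPS, 2025.

[DDJ24] D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[FA00] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

[GR65] R. Gunning, H. Rossi. *Analytic Functions of Several Complex Variables.* Prentice-Hall, 1965.

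[JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[LSJR16] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[MBG18] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

[MSGB24] F. Martinelli, B. Şimşek, W. Gerstner, J. Brea. Expand-and-Cluster: parameter recovery of neural networks. ICML, 2024.

[Nea96] R. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.

[PAP+23] R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, P. Rotondo. A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. *Nature Machine Intelligence* 5, 2023.

[RWR22] F. Richert, R. Worschech, B. Rosenow. Soft mode in the dynamics of over-realizable online learning for soft committee machines. *Physical Review E* 105, 2022.

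[SGJ+21] B. Şimşek, F. Ged, A. Jacot, F. Spadaro, C. Hongler, W. Gerstner, J. Brea. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML, 2021.

[SMM+26] K. Sandbrink, F. Martinelli, A. van Meegen, W. Gerstner, J. Brea. Teacher geometry shapes learnability in teacher-student networks. arXiv:2609.09595, 2026.

[SYS21] I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021.

[Tia20] Y. Tian. Student specialization in deep rectified networks with finite width and input dimension. ICML, 2020.

[vdVW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[Wen62] J. Wendel. A problem in geometric probability. *Mathematica Scandinavica* 11, 1962.

[XD23] W. Xu, S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT, 2023.

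[ZGJ21] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

[ZLC25] Z. Zhu, F. Liu, V. Cevher. How gradient descent balances features: a dynamical analysis for two-layer neural networks. ICLR, 2025.
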